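# Borrowing Strength at No Area's Expense: Admissible Estimation in Multivariate Small Area Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model-based small area estimator may lower the total risk and still do worse than the direct estimator in some areas. We call an estimator safe if this never happens, whatever the true means, and ask when a safe estimator can be admissible. The setting is the normal area-level model with $k$ responses per area, known sampling covariances and standardized quadratic loss. With three or more areas, a safe admissible estimator exists if and only if $k\ge4$. Within the class of regression equivariant estimators, and for designs whose leverages lie below an absolute constant, the threshold is $k\ge5$. The usual multivariate global-local (GL) posterior means are not safe when the number of areas is large. A modified GL model attains both thresholds, and we approximate its risk in each area under sparse random effects and small leverage.

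## 1. Introduction

Small area estimates are published and used one area at a time. A reduction in total risk is therefore of little comfort to an area whose own estimate has become worse. Concern about individual components led Efron and Morris [1] to limited translation rules, and Fay and Herriot [2] kept their estimates within one standard error of the direct estimates. These devices limit the harm. With one response per area they cannot remove it, since each direct estimator is then admissible for its own mean.

Later work sought to protect unusual areas through the prior. Datta and Mandal [3] used spike-and-slab random effects, and Tang et al. [4] used GL priors. Ghosh et al. [5] extended the GL model to $k$ responses that share one local parameter, and Nishina et al. [6] considered a spatial version. The concentration inequalities of [5], like the bounded sensitivity result of Bhadra and Polson [7], hold the regression and global parameters fixed. They do not control the risk of an area under the full posterior.

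The model of [5] suggests that much more may be possible. Each area is now a $k$-dimensional problem, and one of the local priors in [5] is the one with which Strawderman [8] obtained a proper Bayes minimax estimator for $k\ge5$. Can a hierarchical Bayes estimator learn from all the areas and still be at least as good as the direct estimator in every one of them? We call this property safety.

Safety alone is easy when $k\ge3$. Following Green and Strawderman [9], one applies James–Stein shrinkage in each area toward a prediction made from the other areas. The difficulty is to combine safety with admissibility. The closest work that we know is by Brown and Zhao [10]. They showed that traditional blockwise shrinkage estimators can be improved in total risk, and gave admissibility conditions for another blockwise class; see also Matsuda et al. [11]. For a single vector, Bhagwat et al. [12] recently obtained proper Bayes minimax estimators with several fixed targets. These results concern particular families of estimators.

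We settle the existence question over all estimators. With at least three areas, safety and admissibility are compatible exactly when $k\ge4$. Our main result concerns regression equivariance, which the uniform prior of [5] imposes. For designs with sufficiently small leverage, the threshold within the equivariant class is $k\ge5$, even if the regression has only an intercept. The proof rests on a lower bound, with asymptotically sharp exponent, for invariant functions that are superharmonic in each area separately.

Section 2 gives the definitions and examines the estimator of [5]. A safe modification is constructed in Section 3. Section 4 contains the two thresholds, and Section 5 gives the risk under sparsity. Section 6 has some final remarks. All proofs are in Appendix A.

Several of our tools are classical. Stein [13] connected minimaxity with a superharmonic square root of the marginal density, and George [14] used mixtures of superharmonic marginals. Leung and Barron [15] observed that halving the log-likelihood removes a variance term from the unbiased risk estimate of a mixture. Admissibility is decided by the criterion of Brown [16].

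## 2. The Hierarchical Model

The direct estimators are independent, with
$$y_i\sim N_k(\theta_i,V_i),\qquad i=1,\dots,m,\tag{1}$$
where the $V_i$ are known and positive definite. The prior of [5] is
$$\theta_i=Bx_i+u_i,\quad u_i\mid\lambda_i^2,\Sigma\overset{ind}\sim N_k(0,\lambda_i^2\Sigma),\quad \lambda_i^2\overset{iid}\sim\pi_{\lambda^2},\quad\Sigma\sim\pi_\Sigma,\quad\pi(B)=1.\tag{2}$$
The matrix $X=(x_1,\dots,x_m)^\top$ has full column rank $p\ge1$. All risks are computed under (1) with $\theta$ fixed. The risk in area $i$ is
$$R_i(\theta)=E_\theta(\hat\theta_i-\theta_i)^\top V_i^{-1}(\hat\theta_i-\theta_i),$$
which equals $k$ for the direct estimator.

**Definition 1.** An estimator is *safe* if $R_i(\theta)\le k$ for all $i$ and $\theta$. It is *equivariant* if, for every $B$, adding $Bx_i$ to each $y_i$ adds $Bx_i$ to each $\hat\theta_i$. *Admissibility* refers to the total risk $\sum_iR_i$, and competing estimators need not be safe.

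We work with $z_i=V_i^{-1/2}y_i$ and $\xi_i=V_i^{-1/2}\theta_i$, so that $z\sim N_{mk}(\xi,I)$. The regression space
$$\mathcal M=\{(V_i^{-1/2}Bx_i)_{i\le m}:B\in\mathbb R^{k\times p}\}$$
has dimension $kp$. Let $P$ be the orthogonal projection onto $\mathcal M$. The *leverage* $\ell$ is the largest eigenvalue among the $m$ diagonal $k\times k$ blocks of $P$. Thus $|\eta_i|^2\le\ell|\eta|^2$ for $\eta\in\mathcal M$. If all eigenvalues of the $V_i$ lie in $[v_{\min},v_{\max}]$, then
$$\frac pm\le\ell\le\frac{v_{\max}}{v_{\min}}\max_i x_i^\top(X^\top X)^{-1}x_i .$$

**Theorem 1.** *Consider the posterior mean under (1) and (2), with a proper local prior.*

*(a) Fix $k$, $p$, $v_{\min}>0$, a proper inverse Wishart prior for $\Sigma$, and a local prior with $\Pr(\lambda_i^2>t)=O(t^{-b})$ for some $b>0$. There is $c>0$ such that, for all large $m$, at least half of the areas have $\sup_\theta R_i(\theta)\ge c\log m$.*

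*(b) Let $m\ge5$, $x_i=1$ and $V_i=I$, and hold $\Sigma$ fixed at $I$. If $\pi_{\lambda^2}(t)\sim ct^{-1-b}$ as $t\to\infty$, with $b,c>0$, then the estimator is not safe for any $k$.*

Part (a) covers every local prior in Table 1 of [5]. Part (b) covers the Strawderman–Berger prior $(1+t)^{-3/2}$, which by [8] is safe for $k\ge5$ when $B$ is known. Learning an intercept is enough to destroy this property.

## 3. Computation and Local Prior Selection

### 3.1. Computation

Let $k\ge3$ and $1\le a<k/2$. We double the sampling covariances and add a second local effect. This gives the working model
$$\begin{gathered}y_i\mid\theta_i\sim N_k(\theta_i,2V_i),\qquad\theta_i=Bx_i+u_i+w_i,\\ w_i\mid\tau_i\overset{ind}\sim N_k(0,\tau_iV_i),\qquad\pi(\tau)=\prod_i\tau_i^{a-1}.\end{gathered}\tag{3}$$
Here $B$, $u$ and $(w,\tau)$ are independent a priori. The prior of $u$ may be any probability distribution, such as the one in (2) or the point mass at zero. The posterior mean is
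$$\hat\theta_i^{(a)}=y_i-E\Big[\frac2{2+\tau_i}(y_i-Bx_i-u_i)\,\Big|\,Y\Big].\tag{4}$$

Suppose that $B$ and $u$ have the priors in (2). One sweep of the Gibbs sampler then consists of a sweep of the sampler in [5], with $V_i$ replaced by $(2+\tau_i)V_i$, followed by two draws for each area:

- $w_i\mid\cdot\sim N_k\big(\frac{\tau_i}{2+\tau_i}(y_i-Bx_i-u_i),\ \frac{2\tau_i}{2+\tau_i}V_i\big)$;
- $\tau_i\mid\cdot$ is inverse gamma with shape $k/2-a$ and scale $w_i^\top V_i^{-1}w_i/2$.

### 3.2. Local Prior Selection

Although (3) misstates the sampling covariances, (4) is an exact posterior mean under the correct model (1), for a different prior.

**Theorem 2.** *Let $k\ge3$ and $1\le a<k/2$.*

*(a) Suppose that $B$ has a proper prior. Then $\hat\theta^{(a)}$ is generalized Bayes under (1), and $R_i(\theta)<k$ for all $i$ and $\theta$. It is admissible if and only if $a\le k/4+1/(2m)$.*

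*(b) Suppose that $\pi(B)=1$ and $\ell<1-2a/k$. Then $\hat\theta^{(a)}$ is well defined, equivariant and generalized Bayes under (1), and $R_i(\theta)<k$ for all $i$ and $\theta$. If $\ell<1-4a/k$, it is the posterior mean under (1) for a uniform prior on $B$ and a proper joint prior on the random effects, and it is admissible among equivariant estimators.*

For four responses, as in the income data of [5], the flat local prior $a=1$ is thus admissible for every $m$, provided that $B$ has a proper prior.

## 4. Number of Responses

The dimension requirements in Theorem 2 cannot be lowered by any other construction.

**Theorem 3.** *Under (1), a safe admissible estimator exists if and only if $k\ge4$, or $k=3$ and $m\le2$, or $mk\le2$. In particular, for $m\ge3$ it exists if and only if $k\ge4$.*

Equivariance reduces the problem to $m-p$ residual vectors, so one might expect the same threshold in the equivariant class. This is not the case.

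**Theorem 4.** *There is an absolute constant $\ell_0>0$ with the following property. For every design with $p\ge1$ and $\ell\le\ell_0$, a safe equivariant estimator that is admissible among equivariant estimators exists if and only if $k\ge5$. For existence when $k\ge5$, the condition $\ell<1-4/k$ suffices.*

The theorem allows $p$ to grow in proportion to $m$. Its proof depends on the next result. Write $\langle v\rangle=(1+|v|^2)^{1/2}$. We call a positive continuous function $\psi(z)$ *separately superharmonic* if it is superharmonic in each $z_i$. We call it *invariant* if $\psi(z+\eta)=\psi(z)$ for all $\eta\in\mathcal M$.

**Theorem 5.** *For each $k\ge3$ there are constants $\ell_k,C_k>0$ such that, if $\ell\le\ell_k$, every invariant separately superharmonic function satisfies*
$$\psi(z)\ge c\,\langle z\rangle^{-(k-2)m+kp(1-C_k\ell^{1/3})}\quad\text{for all }z,\tag{5}$$
*where $c>0$ may depend on $\psi$ and the design.*

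To see the connection, write a generalized Bayes estimator as $z+\nabla\log f(z)$. Safety forces $\sqrt f$ to be comparable to a separately superharmonic function. By (5), an invariant $f$ can then decay with exponent at most about $2(k-2)(m-p)-4p$. Admissibility in the equivariant class requires the exponent $k(m-p)-2$. At $k=4$, the term $-4p$ decides the comparison.

**Remark 1.** The term $kp$ in (5) cannot be increased. For $a=1$, the function $\psi_0$ of Appendix A.3 is invariant and separately superharmonic. It is bounded by a multiple of $\int_{\mathcal M}\prod_i|z_i-\eta_i|^{2-k}d\eta$, which is homogeneous of degree $kp-(k-2)m$. This integral is finite almost everywhere, since a Gaussian convolution of it is a multiple of $\psi_0$.

**Remark 2.** Theorem 4 needs some restriction on the design. If $m=2$, $x_i=1$ and $V_i=I$, then $\ell=1/2$. Applying Theorem 2(a) to the single contrast $(z_1-z_2)/\sqrt2$ gives, for all $k\ge3$, a safe estimator that is admissible among equivariant estimators.

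## 5. Risk Under Sparsity

We next measure how much the areas gain. Let $\phi_t$ denote the $N(0,tI)$ density in the relevant dimension. For $v\in\mathbb R^k$, define
$$h(v)=\int_0^\infty\phi_{2+t}(v)\,t^{a-1}dt,\qquad\chi=-4\Delta h/h .\tag{6}$$
Take $u=0$ in (3), and write the true means as $\theta_i=B_0x_i+V_i^{1/2}\delta_i$. If $B_0$ were known, the risk of (4) in area $i$ would be
$$R^*(\delta_i)=k-E\chi(Z+\delta_i),\qquad Z\sim N_k(0,I).$$

**Theorem 6.** *Let $k\ge3$, $1\le a<k/2$ and $u=0$. Let the prior density $\omega$ of $B$ be uniform, or proper and bounded. Put $\kappa=\log(\sup\omega/\inf\omega)$, where the infimum is over $\{B:\sum_i|V_i^{-1/2}(B-B_0)x_i|^2\le p\}$. Suppose that at most $n$ of the $\delta_i$ are nonzero, with no restriction on their size. There are $c,C>0$, depending only on $k$ and $a$, such that $(p+n)\ell\le c$ implies*
$$\max_i|R_i(\theta)-R^*(\delta_i)|\le C\big\{\sqrt{(p+\kappa)\ell}+n\ell\big\}.$$

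For the uniform prior, $\kappa=0$. For a fixed normal prior and fixed $B_0$, it stays bounded as areas are added.

**Example 1.** Let $k=4$ and $a=1$, and give $B$ a fixed normal prior. Here $\chi(v)=|v|^2/(e^{|v|^2/4}-1)$, so
$$R^*(0)=4-\frac14\int_0^\infty\frac{t^2e^{-t/2}}{e^{t/4}-1}\,dt=4-32\sum_{j\ge3}j^{-3}\approx1.534 .$$
If $B_0$ is fixed, $\ell=O(1/m)$ and $n=o(m)$, every area without a random effect has a limiting risk reduction of about 62%. For every $m$ the estimator is admissible, and every area gains at every $\theta$, sparse or not.

## 6. Final Remarks

With at least three areas, four responses are necessary and sufficient for an admissible estimator that harms no area. Under equivariance and small leverage, five are needed. The choice between a proper and a uniform prior for $B$ therefore matters when $k=4$.

Safety applies to the standardized loss of a whole area, and not to each response. It also has a cost: the last step in the proof of Theorem 1(a) shows that a safe estimator cannot have vanishing risk in any area.

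The constant $\ell_0$ given by our proof is very small, and we have not determined which designs of moderate leverage admit a safe, equivariantly admissible estimator when $k=4$. We have not carried out a numerical study, and estimated sampling covariances are not covered.

## Appendix A

The symbols $c$ and $C$ denote positive constants that may change from line to line. We write $z^\perp=(I-P)z$. The operators $\nabla_i$ and $\Delta_i$ act on the $i$th area. The scalar coordinates of $\eta\in\mathbb R^{mk}$ are $\eta_{(j)}$. The diagonal entries $\rho_j$ of $P$ satisfy $\rho_j\le\ell$ and $\sum_j\rho_j=kp$.

### Appendix A.1. Preliminary Results

We use the following results of Brown [16] for $z\sim N_N(\xi,I)$ under squared error loss. Every admissible estimator equals $z+\nabla\log f$ almost everywhere, where $f=\mu*\phi_1<\infty$ for some nonzero measure $\mu$. If $\nabla\log f$ is bounded, this estimator is admissible if and only if $\inf_J\int|\nabla J|^2f=0$. The infimum is over compactly supported Lipschitz functions equal to one on the unit ball.

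For bounded $\nabla\log f$, two tests follow.

- **(R)** If $\int_{|z|\le r}f=O(r^2)$, the estimator is admissible. Indeed, $J=\min\{1,(1-\log|z|/\log r)_+\}$ makes the integral $O(1/\log r)$.
- **(T)** If $f\ge c\langle z\rangle^{-\beta}$ with $\beta<N-2$, it is inadmissible. Indeed, on each ray, $1\le\int_1^\infty|\partial_rJ|^2r^{N-1-\beta}dr\int_1^\infty r^{1+\beta-N}dr$.

An equivariant estimator has the form $\hat\xi=Pz+g(z^\perp)$. Its total risk is
$$kp+E|Pg|^2+E|(I-P)g-\xi^\perp|^2.\tag{A1}$$
When this is finite, the estimator is admissible among equivariant estimators exactly when $Pg=0$ almost everywhere and $g$ is admissible on $\mathcal M^\perp$.

**Lemma A1.** *Suppose that $\hat\xi=z+\nabla\log f$ is generalized Bayes and safe. Then $\log f$ is Lipschitz. Moreover, $\psi=\exp(\frac12\phi_1*\log f)$ is separately superharmonic, and $\psi^2\asymp f$.*

**Proof.** The map $\hat\xi$ is the gradient of a convex function, so $(\hat\xi(z)-\hat\xi(z^0))^\top(z-z^0)\ge0$. For a unit vector $e$, take expectations under $z\sim N(z^0+e,I)$. Safety and the Cauchy–Schwarz inequality give
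$$e^\top\nabla\log f(z^0)\le E(\hat\xi(z)-z^0)^\top(z-z^0)\le(\sqrt{mk}+1)\sqrt{mk+1}.$$
Hence $\log f$ is Lipschitz, and $F=\phi_1*\log f$ differs from it by a bounded amount. Also,
$$E_\xi\nabla_i\log f=\nabla_iF(\xi),\qquad E_\xi(z_i-\xi_i)^\top\nabla_i\log f=\Delta_iF(\xi).$$
By Jensen's inequality, $0\ge R_i-k\ge2\Delta_iF+|\nabla_iF|^2=4\Delta_i\psi/\psi$. □

The next lemma is an elementary case of the finiteness of a Brascamp–Lieb integral.

**Lemma A2.** *If $\gamma>k\ell$, then $\int_{\mathcal M}\prod_i\langle\eta_i\rangle^{-\gamma}d\eta<\infty$.*

**Proof.** Let the columns of $O$ be an orthonormal basis of $\mathcal M$. For each set $S$ of $kp$ rows, put $d_S=\det(O_S)^2$. The Cauchy–Binet formula gives $\sum_Sd_S=1$ and $\sum_{S\ni j}d_S=\rho_j$. With $\gamma'=\gamma/(k\ell)>1$, the arithmetic–geometric mean inequality yields
$$\prod_i\langle\eta_i\rangle^{-\gamma}\le\prod_j\langle\eta_{(j)}\rangle^{-\gamma'\rho_j}\le\sum_Sd_S\prod_{j\in S}\langle\eta_{(j)}\rangle^{-\gamma'}.$$
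When $d_S>0$, the variables $(\eta_{(j)})_{j\in S}$ are linear coordinates on $\mathcal M$. Each term is therefore integrable. □

### Appendix A.2. Proof of Theorem 1

**Proof.** (a) We may assume $b\le1$. The estimator is $Pz+E(\xi^\perp\mid z^\perp)$, where $\xi^\perp$ has a proper prior $\Pi$. Put $N=k(m-p)$ and
$$D=\int\exp(z^\top\xi^\perp-|\xi^\perp|^2/2)\,d\Pi.$$
Consider the prior event that $\Sigma\preceq m^{-1/2}I$ and $\max_i\lambda_i^2\le m^{1/4}$. Its probability is at least $\exp(-C\sqrt m-Cm^{1-b/4})$. Given this event, the mean of $|\xi^\perp|^2$ is at most $Cm^{3/4}$. Jensen's inequality gives $-E_0\log D\le Cm^{1-b/4}$.

For $0<\gamma\le1$, a Gaussian integration shows that
$$E_0\exp\{-\tfrac\gamma2(|z^\perp|^2-N)+z^\top\xi^\perp-\tfrac12|\xi^\perp|^2+\tfrac\gamma4|\xi^\perp|^2\}\le e^{N\gamma^2/4}.$$
Integrating with respect to $\Pi$ and using Jensen's inequality again, we obtain
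$$\tfrac\gamma4E_0E(|\xi^\perp|^2\mid z)\le N\gamma^2/4-E_0\log D.$$
The choice $\gamma=m^{-b/8}$ gives $\sum_iR_i(0)\le Cm^{1-b/8}$. Thus at least half of the areas have $R_i(0)\le Cm^{-b/8}$.

For such an area we use the constrained risk argument of Brown and Low [17]. Take $|\xi_i|^2=(b/16)\log m$, with all other means zero. By the Cauchy–Schwarz inequality, $|E_\xi\hat\xi_i|^2\le R_i(0)e^{|\xi_i|^2}\to0$. Hence $R_i\ge(|\xi_i|-o(1))^2$.

(b) The marginal is $f(z)=\int\prod_ig(z_i-v)\,dv$. Here $g$ is a probability density with $g(v)\sim c|v|^{-\alpha}$ and $\alpha=k+2b$. Split the integral for $f(Lz)$ according to which $Lz_j$ is nearest to $v$. Dominated convergence against $g(Lz_j-v)$ shows that, as $L\to\infty$,
$$L^{\alpha(m-1)}f(Lz)\to f_\infty(z)=c^{m-1}\sum_j\prod_{i\ne j}|z_i-z_j|^{-\alpha},$$
locally uniformly on configurations of distinct points.

Suppose that the estimator is safe. For each fixed $z'$, the difference $\log f(Lz+z')-\log f(Lz)$ tends to zero. By Lemma A1 it is bounded by $C|z'|$. Hence $\psi(Lz)^2/f(Lz)\to1$ locally uniformly, and $\sqrt{f_\infty}$ is superharmonic in $z_1$.

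For a unit vector $e$, take $z_2=e$, $z_3=(1+\epsilon)e$, $z_4=-e$ and $z_5=-(1+\gamma\epsilon)e$. Fix $z_6,\dots,z_m$ at distinct points of norm greater than two. As $\epsilon\to0$,
$$\epsilon^\alpha f_\infty\to c_+|z_1-e|^{-\alpha}+c_-\gamma^{-\alpha}|z_1+e|^{-\alpha}$$
uniformly near $z_1=0$, where $c_\pm>0$ do not depend on $\gamma$. Choose $\gamma$ to make the two coefficients equal. At zero, the limit has vanishing gradient and, since $\alpha>k-2$, positive Laplacian. Its square root is therefore not superharmonic, a contradiction. □

### Appendix A.3. Proof of Theorem 2

**Proof.** The function $h$ in (6) is radially decreasing, and $h(v)\asymp\langle v\rangle^{2a-k}$. Derivatives of $\phi_t$ of order $j$ are bounded by $Ct^{-j/2}\phi_{2t}$. Hence those of $h$ up to order three are bounded by $Ch$. Since $\Delta\phi_t=2\partial_t\phi_t$, integration by parts gives
$$\Delta h=-2\phi_2\quad(a=1),\qquad\Delta h=-2(a-1)\int_0^\infty\phi_{2+t}\,t^{a-2}dt\quad(a>1).$$
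Thus $\chi$ is positive, bounded and Lipschitz.

Put $H(z)=\prod_ih(z_i)$, and let $\Pi$ be the prior of $\zeta=(V_i^{-1/2}(Bx_i+u_i))_i$. The working marginal is $\psi=\Pi*H$, which is bounded in case (a). In case (b), it is an average of translates of
$$\psi_0(z)=\int_{\mathcal M}H(z-\eta)\,d\eta .$$
This is a mixture of centered normal densities on $\mathcal M^\perp$, so $\psi_0\le\psi_0(0)$. By Lemma A2, $\psi_0(0)$ is finite when $k-2a>k\ell$.

In both cases $\psi=\mu*\phi_2$, where $\mu$ is the working prior of $\xi$. Therefore
$$\hat\xi=z+2\nabla\log\psi=z+\nabla\log f,\qquad f=\psi^2,$$
and $\nabla\log f$ is bounded. Now use the identity
$$\phi_2(z-\xi')\phi_2(z-\xi'')=\phi_1\big(z-\tfrac12(\xi'+\xi'')\big)\phi_4(\xi'-\xi'').$$
It shows that $f=\tilde\mu*\phi_1$, where $\tilde\mu$ is the image of $\phi_4(\xi'-\xi'')\mu(d\xi')\mu(d\xi'')$ under the midpoint map. So $\hat\xi$ is generalized Bayes under (1). Stein's identity gives
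$$R_i-k=4E_\xi(\Delta_i\psi/\psi)=-E_\xi E\{\chi(z_i-\zeta_i)\mid z\}<0,\tag{A2}$$
where the inner expectation is under the working posterior.

In case (a), Jensen's inequality and the monotonicity of $h$ yield
$$\int_{|z|\le r}f\le\Big(\int_{|v|\le r}h^2\Big)^m.$$
This is $O(r^{m(4a-k)})$ if $4a>k$, and $O(\log^mr)$ otherwise. By (R), the estimator is admissible if $m(4a-k)\le2$. Restricting $\Pi$ to a compact set shows that $f\ge c\langle z\rangle^{-2m(k-2a)}$. By (T), the estimator is inadmissible if $m(4a-k)>2$.

In case (b), suppose that $k-4a>k\ell$. Then $h*h$ is a multiple of $\int_0^\infty\phi_{4+t}t^{2a-1}dt$, so $(h*h)(v)\asymp\langle v\rangle^{4a-k}$. By Jensen's inequality and Lemma A2,
$$\int_{\mathcal M^\perp}f\le\int_{\mathcal M^\perp}\psi_0^2=\int_{\mathcal M}\prod_i(h*h)(\eta_i)\,d\eta<\infty .$$
The invariant measure $\tilde\mu$ is thus the product of Lebesgue measure on $\mathcal M$ and a finite measure on $\mathcal M^\perp$. The estimator of $\xi^\perp$ is a unique Bayes rule with finite Bayes risk, and is admissible. The result follows from (A1). □

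### Appendix A.4. Proof of Theorem 3

**Proof.** If $mk\le2$, the direct estimator is safe, and it is admissible by (R). In the other listed cases, use Theorem 2(a) with $a=1$.

Conversely, a safe admissible estimator is generalized Bayes, so Lemma A1 applies. If $k\le2$, positive superharmonic functions on $\mathbb R^k$ are constant. Then $f\asymp1$, and (T) forces $mk\le2$.

If $k=3$, the minimum principle shows that every positive continuous superharmonic $g$ satisfies
$$g(v)\ge\frac{\min_{|v'|\le1}g(v')}{\max(1,|v|)}.$$
Applying this to each variable of $\psi$ in turn gives $f\ge c\langle z\rangle^{-2m}$. By (T), $2m\ge3m-2$, so $m\le2$. □

### Appendix A.5. Proof of Theorem 4

**Proof.** Choose $\ell_0\le\min(\ell_3,\ell_4,1/6)$ such that $C_k\ell_0^{1/3}\le1/8$ for $k=3,4$. Existence for $k\ge5$ follows from Theorem 2(b) with $a=1$.

Let $k\le4$, and suppose that a safe estimator is admissible among equivariant estimators. By (A1) and Brown's theorem, it equals $z+\nabla\log f$ for an invariant marginal $f$. Its component in $\mathcal M^\perp$ is admissible in dimension $N=k(m-p)$. The function $\psi$ of Lemma A1 is also invariant.

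If $k\le2$, then $f\asymp1$. Since $m\ge p/\ell\ge6p$, we have $N\ge5$, which contradicts (T).

If $k=3$ or $4$, Theorem 5 gives $f\ge c\langle z\rangle^{-\beta}$ with $\beta=2(k-2)m-7kp/4$. Then
$$N-\beta=(4-k)m+3kp/4\ge3,$$
which again contradicts (T). □

### Appendix A.6. Proof of Theorem 5

**Proof.** We compare $\psi$ on successive dyadic scales. The loss between two scales is controlled by an auxiliary regression problem. In this proof, $C$ depends only on $k$. Define
$$T(z)=\prod_i|z_i|^{2-k},\qquad U_r=\{\eta\in\mathcal M:\max_i|\eta_i|\le r/12\},$$
$$A_r=\{z:3r/4\le|z_i|\le5r/4\ \text{for all }i\},\qquad c_r=\min_{z\in A_r}\frac{\psi(z)}{\int_{U_r}T(z-\eta)\,d\eta}>0 .$$
We claim that
$$c_{2r}\ge\exp(-Ckp\,\ell^{1/3})\,c_r.\tag{A3}$$
Replacing $\psi$ by $\psi(r\,\cdot)$, we may take $r=1$. Fix $z\in A_2$.

*Step 1: reduction to an estimation problem.* Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^k$. Consider the product of exterior Poisson kernels
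$$K(ds)=\prod_i\frac{|z_i|^2-1}{|z_i-s_i|^k}\,\sigma(ds_i).$$
Each factor reproduces functions that are harmonic outside the unit ball, continuous up to its boundary, and zero at infinity. The minimum principle, applied in each variable, gives $\psi(z)\ge\int\psi\,dK$. Also, for $\eta\in U_2$, the Doob transform
$$Q_\eta(ds)=T(s-\eta)K(ds)/T(z-\eta)$$
is a probability measure under which the $s_i$ are independent.

For every $\eta'\in\mathcal M$ and every $s$ with all $|s_i|=1$,
$$\psi(s)\ge c_1\int_{U_2}\mathbf 1\{\eta'-\eta\in U_1\}\,T(s-\eta)\,d\eta.\tag{A4}$$
Indeed, the right side vanishes unless $\max_i|\eta_i'|\le1/4$. In that case $s-\eta'\in A_1$, and (A4) follows from $\psi(s)=\psi(s-\eta')$ and the definition of $c_1$.

Let $\eta'$ now be any randomized estimator of $\eta$ based on $s$. Averaging (A4) and integrating against $K$, we get
$$\psi(z)\ge c_1\int_{U_2}T(z-\eta)\,\Pr\nolimits_\eta(\eta'-\eta\in U_1)\,d\eta,\tag{A5}$$
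where $s\sim Q_\eta$ under $\Pr_\eta$.

*Step 2: a weighted least squares estimator.* For $|v|<1$, the first two terms of the Gegenbauer expansion of $|s_i-v|^{2-k}$ give
$$\int|s_i-v|^{2-k}\sigma(ds_i)=1,\qquad\int s_i|s_i-v|^{2-k}\sigma(ds_i)=\frac{k-2}k\,v .$$
Put $\alpha_i=|z_i-s_i|^k$, which lies in $[2^{-k},(7/2)^k]$, and
$$\varepsilon_i=\alpha_i\Big(\frac k{k-2}s_i-\eta_i\Big).$$
The factor $\alpha_i$ cancels the denominator of the Poisson kernel. Under $Q_\eta$, the $\varepsilon_i$ are therefore independent, centered and bounded by $C$.

Let $\hat\eta$ minimize $\sum_i\alpha_i|\frac k{k-2}s_i-\hat\eta_i|^2$ over $\mathcal M$, and put $d=\hat\eta-\eta$. The normal equations give $\sum_i\alpha_i|d_i|^2=d^\top P\varepsilon$. Hence $|d|\le2^k|P\varepsilon|$, and
$$E_\eta|d|^2\le C\operatorname{tr}P=Ckp.\tag{A6}$$

*Step 3: passing to the maximum norm.* We use a Gaussian shift, as in the usual proof of the dual Sudakov inequality. Take $\eta'=\hat\eta+g$, with an independent $g\sim N(0,\ell^{-1/3}P)$. Since $U_1$ is symmetric and $d\in\mathcal M$,
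$$\Pr(g+d\in U_1\mid s)\ge\exp(-\ell^{1/3}|d|^2/2)\Pr(g\in U_1).$$
Šidák's inequality [18] states that $\Pr(\max_j|g_{(j)}|\le t)\ge\prod_j\Pr(|g_{(j)}|\le t)$ for a centered normal vector. Apply it with $t=1/(12\sqrt k)$, and use Markov's inequality with fourth moments. For $\ell$ below a constant depending only on $k$, this gives
$$\Pr(g\in U_1)\ge\prod_j(1-C\ell^{-2/3}\rho_j^2)\ge\exp(-2Ckp\,\ell^{1/3}),$$
because $\rho_j\le\ell$ and $\sum_j\rho_j^2\le kp\ell$. By (A6) and Jensen's inequality, the probability in (A5) is at least $\exp(-Ckp\ell^{1/3})$. This proves (A3).

*Step 4: iteration.* Let $r\ge1$ be a power of two. By (A3), $c_r\ge c_1r^{-Ckp\ell^{1/3}}$. When all $|z_i|=r$, we also have $\int_{U_r}T(z-\eta)d\eta\ge cr^{kp-(k-2)m}$. Thus
$$\psi(z)\ge c\,r^{-(k-2)m+kp(1-C\ell^{1/3})}$$
on this product of spheres. The minimum principle in each variable extends the bound to $\max_i|z_i|\le r$. Choosing $r\in[\langle z\rangle,2\langle z\rangle)$ gives (5). □

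### Appendix A.7. Proof of Theorem 6

**Proof.** Here all constants depend only on $k$ and $a$. Translate so that $B_0=0$, and regard $\omega$ as a density on $\mathcal M$. The working posterior of $\eta$ is proportional to $\Lambda\omega$, where $\Lambda(\eta)=H(z-\eta)/H(z)$. Put $D^2=\ell|\eta|^2$ and $G=\log(1+D^2)$. Note that $|\eta_i|\le D$.

If $\delta_i=0$, the $i$th factor of $\Lambda$ has mean $q(\eta_i)$, where $q(v)=E\{h(Z-v)/h(Z)\}$. This function is smooth and radial, with $q(0)=1$ and $\Delta q<0$. It therefore decreases strictly from a nondegenerate maximum at zero. Since also $q(v)=O(\langle v\rangle^{2a-k})$, we have $q(v)\le(1+|v|^2)^{-c}$. For any $i$, the $i$th factor is at most $(1+|\eta_i|)^C$.

By concavity, $\log(1+|\eta_i|^2)\ge|\eta_i|^2G/D^2$, so these terms sum to at least $G/\ell$. Moreover, $\log(1+D)\le C(\sqrt G+G)$. When $n\ell$ is small, it follows that
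$$\log E\Lambda(\eta)\le-cG/\ell+Cn\log(1+D)\le-2c'G/\ell+Cn^2\ell,\tag{A7}$$
with $c'=c/4$. Jensen's inequality gives
$$\frac{c'}\ell E(G\mid z)\le\log\int e^{c'G/\ell}\Lambda\omega\,d\eta-\log\int\Lambda\omega\,d\eta.\tag{A8}$$
When $p\ell$ is small,
$$\int_{\mathcal M}e^{-c'G/\ell}d\eta=\Big(\frac\pi\ell\Big)^{kp/2}\frac{\Gamma(c'/\ell-kp/2)}{\Gamma(c'/\ell)}\le C^p.$$
By (A7), the first logarithm in (A8) thus has expectation at most $\log\sup\omega+Cp+Cn^2\ell$.

For the second logarithm, restrict the integral to $|\eta|^2\le p$. This ball has volume at least $C^{-p}$. It is symmetric and $\log h$ has a bounded Hessian, so the average of $\log\Lambda$ over it is at least $-Cp$. The second logarithm is therefore at least $\log\inf\omega-Cp$. Hence
$$E\,E(G\mid z)\le C\{(p+\kappa)\ell+n^2\ell^2\}.$$
Finally, $|\chi(z_i-\eta_i)-\chi(z_i)|\le C\min(D,1)\le C\sqrt G$. The theorem follows from (A2) and the Cauchy–Schwarz inequality. □
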